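\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cl}{\mathrm{cl}\,}

\begin{document}
\title{Exact Limits of Agent-Wise Local Design for Robust Cooperative Output Regulation of Single-Output Heterogeneous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines what can be achieved in discrete-time robust cooperative output regulation when each follower knows the graph and the exosystem but not the models of the other followers. The followers have one output, and the controllers are linear, time-invariant, and of any order. The index of a follower is the optimal $\mathcal{H}_\infty$ gain of its local loop. A design must work, with a uniform bound on the noise gain, for every exosystem and all followers whose indices are at most prescribed levels. We show that such a design exists if, and only if, there are planar regions of prescribed conformal size, one per follower, on whose product a determinant defined by the graph does not vanish. For equal levels on strongly connected periodic graphs, which include undirected trees, grids, and directed rings, it follows that the small-gain condition is necessary as well as sufficient. For two followers, the exact condition is an inequality between elliptic integrals. Lastly, every single-output system for which the structured global Lyapunov inequality is feasible is covered by an agent-wise local design, whereas the converse is false.
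\end{abstract}

\section{Introduction}
\subsection{Literature Review}

The distributed internal model approach reduces the robust cooperative output regulation problem (RCORP) for a multi-agent system (MAS) to a structured stabilization problem \cite{SHH,SY,GS}. For heterogeneous followers, the gains are found in one of two ways. A global design uses all follower models at once, typically in a linear matrix inequality (LMI) with a block-diagonal Lyapunov matrix \cite{Koru,GS}. In an agent-wise local design, each follower uses its own model and information about the graph, typically to meet a small-gain condition \cite{HY,ALS,SY}. G\"ul and Sars\i lmaz \cite{GS} develop one method of each kind in discrete time. They prove that their global method is the less conservative one, and they exhibit stabilizing gains that both methods miss, including gains with unstable local dynamics. These results are sufficient conditions. They leave open how much of the conservatism is due to the chosen inequalities and how much is forced by not knowing the other models.

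Related questions arise elsewhere. Local frequency-domain stability certificates for heterogeneous networks are given in \cite{LV,PV,HL}. Converse small-gain theorems such as \cite{KvdS} concern a given system that must tolerate every member of a given ball. They do not apply here, because the other followers are not arbitrary perturbations: each of them cooperates by shaping its own dynamics. Design with limited model information is studied for quadratic costs in \cite{LD,FLJ}, and \cite{Ishizaki} characterizes modular controllers that preserve the stability of an already stable network. To our knowledge, none of these works gives an exact solvability condition for agent-wise local design on a known graph.

\subsection{Contribution}

This article gives such a condition for single-output followers and linear time-invariant controllers. A design is an arbitrary rule that maps the exosystem and the model of a follower to a controller. It may use the whole weighted graph, be discontinuous, and produce unstable local dynamics. It must cover every exosystem and all followers whose optimal local gains are at most given levels $\gamma_i$, and it must keep the gain from sensor noise to tracking error uniformly bounded (see Definition~\ref{def:design}). With $M$ denoting the normalized adjacency matrix, the results are as follows.
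\begin{enumerate}
\item[(i)] A design exists if, and only if, there are admissible planar regions of conformal size at least $\gamma_i$ (see Theorem~\ref{thm:main}). Every design can therefore be replaced by one in which each follower solves its own $\mathcal{H}_\infty$ problem and composes the result with a fixed polynomial.
\item[(ii)] On every graph, the small-gain condition with $(1+\gamma_i)^2/(4\gamma_i)$ in place of $\gamma_i$ is necessary (see Corollary~\ref{crl:koebe}).
\item[(iii)] On a strongly connected periodic graph with a common level $\gamma_0$, the exact condition is $\gamma_0\rho(M)<1$ (see Theorem~\ref{thm:periodic}). For two followers, the exact condition is found for all pairs of levels (see Theorem~\ref{thm:two}).
\item[(iv)] Agent-wise local design solves every single-output instance that the global LMI of \cite{GS} solves, and strictly more (see Theorem~\ref{thm:lmi} and Example~\ref{ex:strict}). The ordering found in \cite{GS} is thus reversed once all local rules are allowed.
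\end{enumerate}

The necessity proof uses exosystems that grow exponentially, at an arbitrarily slow rate, and followers with direct feedthrough. Both are allowed in \cite{GS}. By a scaling, it also limits the convergence rate for constant references (see Corollary~\ref{crl:rate}). Followers with several outputs are not treated.

Shaping a feedback loop by a conformal map is due to Khargonekar and Tannenbaum \cite{KT}. Our necessity proof relies on a theorem of Forstneri\v{c} \cite{Forstneric}, whose connection with frequency-domain design appears in \cite{HM}, and on a form of a subharmonicity theorem of Hamano, Maitani, and Yamaguchi \cite{HMY}.

\subsection{Notation}

We write $\D_r=\{w\in\mathbb{C}:|w|<r\}$, $\D=\D_1$, $\T=\partial\D$, $\cl$ for closure, $\rho(\cdot)$ for the spectral radius, and $\mathcal{P}[\cdot]$ for the Poisson integral. Transfer functions are written in the delay variable $w$, so stable ones are holomorphic on $\cl\D$. A function $f$ is \emph{real} if $f(\bar w)=\overline{f(w)}$. For a simply connected domain $\Omega\subsetneq\mathbb{C}$ containing $0$, let $\psi:\Omega\to\D$ be conformal with $\psi(0)=0$, and put
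\[
m(\Omega,\tau)=|\psi(\tau)|,\qquad \Gamma(\Omega)=1/m(\Omega,1)
\]
where the latter requires $1\in\Omega$. Thus $\Gamma(\D_r)=r$ for $r>1$. By the Schwarz lemma, enlarging $\Omega$ decreases $m$ and increases $\Gamma$. Standard facts on bounded holomorphic functions can be found in \cite{Garnett}.

\section{Problem Formulation}

We adopt the setting of \cite{GS} with scalar outputs. The followers and the exosystem are
\begin{align}
x_i^+&=\bar A_ix_i+\bar B_iu_i+E_iv,\qquad v^+=A_0v\nonumber\\
e_i&=y_i-Fv=\bar C_ix_i+\bar D_iu_i-Fv\in\mathbb{R}\label{eq:mas}
\end{align}
for $i=1,\dots,N$, where $N\ge2$. The dimensions of $x_i$ and $u_i$ are arbitrary. The barred matrices are perturbations of the \emph{nominal model} $(A_i,B_i,C_i,D_i)$.

The directed follower graph $\mathcal{G}$ has weights $a_{ij}\ge0$ with $a_{ii}=0$, and the pinning gains are $g_i\ge0$. Put $M_{ij}=a_{ij}/(g_i+\sum_ka_{ik})$. This is the matrix $\mathcal{FA}$ of \cite{GS}. Follower $i$ measures $x_i$ and $e_{\mathrm{v}i}=e_i-(Me)_i$, and it applies
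\begin{equation}\label{eq:law}
z_i^+=G_{1i}z_i+G_{2i}e_{\mathrm{v}i},\qquad u_i=K_{1i}x_i+K_{2i}z_i.
\end{equation}
The dimension of $z_i$ and the four real matrices are free. The following conditions are in force throughout.

\begin{condition}\label{c:tree}
Every follower can be reached from the leader by a directed path.
\end{condition}
\begin{condition}\label{c:exo}
No eigenvalue of $A_0$ lies in $\D$.
\end{condition}

Condition~\ref{c:tree} gives $\rho(M)<1$ \cite{SY}.

\begin{problem}[RCORP]\label{prb}
Find controllers \eqref{eq:law} such that
\begin{enumerate}
\item[(i)] the nominal closed-loop matrix $A_{\mathrm g}$ is Schur;
\item[(ii)] $e$ tends to zero for all initial states, all $E_i$ and $F$, and all perturbations that keep the closed-loop matrix Schur.
\end{enumerate}
\end{problem}

Let $v=0$, $\xi_i=[x_i^{\mathrm T}\ z_i^{\mathrm T}]^{\mathrm T}$, and $\mu_i=e_i-e_{\mathrm{v}i}$. The nominal local dynamics are $\xi_i^+=A_{\mathrm fi}\xi_i+B_{\mathrm fi}\mu_i$, $e_i=C_{\mathrm fi}\xi_i$, where
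\begin{gather*}
A_{\mathrm fi}=\begin{bmatrix}A_i+B_iK_{1i}&B_iK_{2i}\\0&G_{1i}\end{bmatrix}-B_{\mathrm fi}C_{\mathrm fi}\\
B_{\mathrm fi}=\begin{bmatrix}0\\-G_{2i}\end{bmatrix},\quad
C_{\mathrm fi}=\begin{bmatrix}C_i+D_iK_{1i}&D_iK_{2i}\end{bmatrix}.
\end{gather*}
Their characteristic polynomial is $\chi_i(w)=\det(I-wA_{\mathrm fi})$, and the \emph{local transfer function} is $T_i(w)=wC_{\mathrm fi}(I-wA_{\mathrm fi})^{-1}B_{\mathrm fi}$. Write $T=(T_1,\dots,T_N)$. For $\tau\in\mathbb{C}^N$, define
\begin{align*}
J(\tau)&=\det(I-\diag(\tau_i)M)\\
H(\tau)&=(I-\diag(\tau_i)M)^{-1}\diag(\tau_i).
\end{align*}
Then
\begin{gather}
\det(I-wA_{\mathrm g})=\chi_1\cdots\chi_N\,J(T)\label{eq:char}\\
(I-\diag(\tau_i)M)^{-1}=I+H(\tau)M.\label{eq:res}
\end{gather}
If a noise $\nu_i$ is added to each $e_{\mathrm vi}$, the transfer matrix from $\nu$ to $e$ is $-H(T)$. We call $\|H(T)\|_\infty$ the \emph{noise gain}.

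\begin{definition}\label{def:index}
Let $(G_{1i},G_{2i})$ be a one-copy internal model, that is, a reachable pair such that the characteristic polynomial of $G_{1i}$ is the minimal polynomial of $A_0$. The \emph{index} of the nominal model of follower $i$ is the infimum of $\|T_i\|_\infty$ over all $(K_{1i},K_{2i})$ that make $A_{\mathrm fi}$ Schur.
\end{definition}

The index is the value of an unstructured state feedback $\mathcal{H}_\infty$ problem. It is finite under the usual stabilizability and transmission zero conditions \cite{Huang}. Since
\begin{equation}\label{eq:open}
\chi_i(1-T_i)=\det(I-w(A_i+B_iK_{1i}))\det(I-wG_{1i})
\end{equation}
every $T_i$ in Definition~\ref{def:index} equals $1$ on $\mathrm{spec}(A_0^{-1})$. Hence the index is at least $1$.

\begin{definition}\label{def:design}
Fix $M$ and $\gamma\in(1,\infty)^N$. An \emph{agent-wise local design of level $\gamma$} consists of $N$ maps and a constant $L$. The $i$th map assigns a controller \eqref{eq:law} to each $A_0$ and each nominal model of index at most $\gamma_i$. For every $A_0$ and every choice of $N$ such models, the assigned controllers must solve Problem~\ref{prb} with noise gain at most $L$. If this is required for only one matrix $A_0$, we speak of a design \emph{for that $A_0$}.
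\end{definition}

\section{Agent-Wise Local Design From Admissible Regions}

\begin{definition}
A \emph{region} is a bounded simply connected domain that contains $0$ and $1$ and is symmetric about the real axis. Regions $\Omega_1,\dots,\Omega_N$ are \emph{admissible} if $J$ has no zero in $\prod_i\cl\Omega_i$.
\end{definition}

For a region $\Omega$, the conformal map $f:\D\to\Omega$ with $f(0)=0$ and $f'(0)>0$ is real. It maps $(-1,1)$ increasingly onto $\Omega\cap\mathbb{R}$. Hence $[0,1]\subset\Omega$ and $f(1/\Gamma(\Omega))=1$. It also follows that multiplying admissible regions by a factor slightly larger than $1$ keeps them admissible and strictly increases each $\Gamma(\Omega_i)$. We call this \emph{dilation}.

\begin{lemma}\label{lmm:suff}
If there are admissible regions with $\Gamma(\Omega_i)\ge\gamma_i$ for all $i$, then there is an agent-wise local design of level $\gamma$.
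\end{lemma}
\begin{IEEEproof}
After dilation, choose $\gamma_i<\gamma_i'<\Gamma(\Omega_i)$. Let $f_i$ be the conformal map above. Take a Taylor polynomial of $s\mapsto f_i(s/\Gamma(\Omega_i))$ of high degree and divide it by its value at $1$. This gives a real polynomial $\varphi_i$ with
\[
\varphi_i(0)=0,\quad\varphi_i(1)=1,\quad\varphi_i(\cl\D_{\gamma_i'})\subset\Omega_i .
\]
Write $\varphi_i(s)=s\alpha(s)$ and $1-\varphi_i(s)=(1-s)\beta(s)$, where $\alpha=\sum_{k=0}^d\alpha_ks^k$ and $\beta=\sum_{k=0}^d\beta_ks^k$. Then $\alpha(1)=\beta_0=1$.

Follower $i$ selects a controller as in Definition~\ref{def:index}, with characteristic polynomial $\chi_\circ$ and local transfer function $T_\circ$ such that $\|T_\circ\|_\infty\le\gamma_i'$. Using $d$ copies of these nominal local dynamics, it implements the filter
\[
\eta_0=e_{\mathrm vi}-\sum_{k=1}^d\beta_k\eta_k,\qquad \eta_k=T_\circ\eta_{k-1},\quad k=1,\dots,d.
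\]
It then drives the internal model by $\sum_k\alpha_k\eta_k$ instead of $e_{\mathrm vi}$. Since $T_\circ(0)=0$, the resulting controller has the form \eqref{eq:law}.

The filter has characteristic polynomial $\chi_\circ^d\beta(T_\circ)$ and transfer function $\alpha(T_\circ)/\beta(T_\circ)$. The system from the internal model input to $e_i$ has characteristic polynomial $\chi_\circ(1-T_\circ)$ and transfer function $-T_\circ/(1-T_\circ)$. Closing the local loop and using $(1-s)\beta+s\alpha=1$, we obtain
\[
\chi_i=\chi_\circ^{d+1},\qquad T_i=\varphi_i(T_\circ).
\]
Thus $T_i(\cl\D)\subset\Omega_i$. By \eqref{eq:char}, $A_{\mathrm g}$ is Schur. The noise gain is at most the maximum of $\|H\|$ on $\prod_i\cl\Omega_i$.

Now let the perturbed closed-loop matrix be Schur. By Condition~\ref{c:exo}, all signals approach steady states that are linear in $v$. If that of $\eta_0$ is $Yv$, then that of $\eta_k$ is $YS^kv$, where $S=T_\circ(A_0^{-1})$. The steady-state input of an internal model is zero (see Lemma~3 in \cite{GS}), so $Y\alpha(S)=0$. All eigenvalues of $S$, and hence of $\alpha(S)$, equal $1$. Therefore $Y=0$, and $e_{\mathrm vi}=\sum_k\beta_k\eta_k\to0$. Since $I-M$ is nonsingular, $e\to0$.
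\end{IEEEproof}

\section{Necessity of Admissible Regions}

The converse has two parts. From an arbitrary design, we extract domains that depend on the frequency $\zeta\in\T$. We then carry these domains into $\D$, to the point that corresponds to the exosystem mode. We begin with the tool for the second part.

A \emph{smooth family} is a family of Jordan domains $\Omega(\zeta)\ni0$, $\zeta\in\T$, whose boundaries are $C^\infty$ curves that depend $C^\infty$ on $\zeta$.

\begin{lemma}[Forstneri\v{c} \cite{Forstneric}; see also \cite{Wegert}]\label{lmm:F}
For every smooth family, there is a $C^1$ map $\sigma:\cl\D\times\T\to\mathbb{C}\setminus\{0\}$ with the following properties. Each $\sigma(w,\cdot)$ is an embedding, and its image is $\partial\Omega(w)$ if $w\in\T$. The functions $\sigma(\cdot,s)$ are exactly the zero-free members $f$ of the disc algebra with $f(\zeta)\in\partial\Omega(\zeta)$ on $\T$.
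\end{lemma}

For $w\in\D$, let $\Omega(w)$ be the Jordan domain bounded by $\sigma(w,\T)$. Part (iii) below is a form of the subharmonicity of the harmonic span \cite{HMY}. We give a direct proof, using an energy argument familiar from the theory of holomorphic motions \cite{Pouliasis}.

\begin{lemma}\label{lmm:interp}
For $i=1,\dots,N$, let $\Omega_i(\cdot)$ be a smooth family, and let $t_i$ belong to the disc algebra with $t_i(\zeta)\in\Omega_i(\zeta)$ on $\T$. Then the following hold for every $w\in\D$.
\begin{enumerate}
\item[(i)] The points $0$ and $t_i(w)$ lie in $\Omega_i(w)$.
\item[(ii)] If a polynomial $Q$ satisfies $|Q|\ge c>0$ on $\prod_i\cl\Omega_i(\zeta)$ for all $\zeta\in\T$, then $|Q|\ge c$ on $\prod_i\cl\Omega_i(w)$.
\item[(iii)] The function $\Phi_i(w)=-\log(1-m(\Omega_i(w),t_i(w))^2)$ satisfies $\Phi_i(w)\le\mathcal{P}[\Phi_i](w)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
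Since the fibers are topological discs, any continuous selection of $\Omega_i(\zeta)$, or of $\cl\Omega_i(\zeta)$, over $\T$ is homotopic to $0$ through such selections.

(i) On $\T$, the function $\sigma_i(\cdot,s)-t_i$ is homotopic to $\sigma_i(\cdot,s)$ through zero-free functions. It therefore has no zero in $\cl\D$. The winding numbers of $\sigma_i(w,\cdot)$ about $t_i(w)$ and about $0$ are thus independent of $w$.

(ii) Likewise, $w\mapsto Q(\sigma_1(w,s_1),\dots,\sigma_N(w,s_N))$ has winding number zero. It is zero-free, so its modulus is at least $c$. Hence $|Q|\ge c$ on $\prod_i\partial\Omega_i(w)$ for all $w$. Let $W$ be the set of $w\in\cl\D$ for which $Q$ has no zero in $\prod_i\cl\Omega_i(w)$. This set is relatively open and contains $\T$. For $w\in W$, the maximum principle for $1/Q$ gives $|Q|\ge c$ on the whole product. Thus $W$ is also closed, and $W=\cl\D$.

(iii) Drop the subscript $i$. If $g$ is holomorphic on $\Omega(w)$, expand its primitive in powers of the conformal map onto $\D$. The Cauchy--Schwarz inequality gives
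\begin{equation}\label{eq:dirichlet}
\Big|\int_0^{t(w)}g\,d\tau\Big|^2\le\frac{\Phi(w)}{\pi}\iint_{\Omega(w)}|g|^2 .
\end{equation}
The constant is sharp even among polynomials $g$, because these are dense in the Bergman space of a Jordan domain.

Fix $w_1\in\D$ and a polynomial $g$. With $\sigma$ positively oriented, define a complex measure of total mass zero, and its Cauchy transforms, by
\[
d\vartheta(s)=\frac{g(\sigma(w_1,s))\,d_s\sigma(w_1,s)}{2\pi\mathrm j},\quad
g_w(\tau)=\int\frac{d\vartheta(s)}{\sigma(w,s)-\tau}.
\]
Then $g_{w_1}$ equals $g$ in $\Omega(w_1)$ and vanishes outside its closure. The classical identity for logarithmic energy reads
\begin{align*}
\mathcal{E}(w)&:=\frac1\pi\iint_{\mathbb{C}}|g_w|^2\\
&=-2\iint\log|\sigma(w,s)-\sigma(w,s')|\,d\vartheta(s)\,\overline{d\vartheta(s')}.
\end{align*}
The difference in the logarithm is holomorphic in $w$ and uniformly comparable to $|s-s'|$ in modulus. Hence $\mathcal{E}$ is harmonic in $\D$ and continuous on $\cl\D$. By (i), the integral $U(w)=\int_0^{t(w)}g_w\,d\tau$, taken within $\Omega(w)$, belongs to the disc algebra. Applying \eqref{eq:dirichlet} on $\T$, we obtain
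\[
|U(w_1)|^2\le\mathcal{P}[\sqrt{\Phi\mathcal{E}}](w_1)^2\le\mathcal{P}[\Phi](w_1)\,\mathcal{E}(w_1).
\]
The sharpness of \eqref{eq:dirichlet} at $w_1$ completes the proof.
\end{IEEEproof}

In the next three lemmas, we fix a design of level $\gamma$ for the scalar exosystem $A_0=\lambda$, where $1<\lambda<\min_i\gamma_i$. Put $w_0=1/\lambda$. Let $\mathcal{T}_i$ be the set of local transfer functions produced by the $i$th map. The models can be chosen independently, so $H(T)$ is stable and bounded by $L$ for \emph{every} $T\in\prod_i\mathcal{T}_i$.

The design will be tested on followers that store their last $n$ inputs and have the output $y_i=b(w)u_i$. Here $b$ is a real polynomial of degree at most $n$ with $b(w_0)\neq0$. Let $\chi$ be a real polynomial of degree at most $n$ with $\chi(0)=1$ and no zero in $\cl\D$. For $k=\lambda\chi(w_0)/b(w_0)$, we have $\chi-kwb=(1-\lambda w)a(w)$ with $a(0)=1$ and $\deg a\le n$. The controller $z_i^+=\lambda z_i+e_{\mathrm vi}$, $a(w)u_i=-kz_i$ gives $\chi_i=\chi$ and $T_i=kwb/\chi$. The index of this follower is therefore at most
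\begin{equation}\label{eq:testindex}
\lambda\|b/\chi\|_\infty\big/|(b/\chi)(w_0)|.
\end{equation}

For fixed $i$, write $J(\tau)=J_0-\tau_iJ_1$, where $J_0$ and $J_1$ depend only on the other coordinates. Put $h_i=J_1/J_0$. Cramer's rule and $M_{ii}=0$ give
\begin{equation}\label{eq:Hii}
H_{ii}(\tau)=\frac{\tau_i}{1-h_i\tau_i},\qquad h_i(0)=0 .
\end{equation}

\begin{lemma}\label{lmm:basic}
The following statements are true.
\begin{enumerate}
\item[(i)] $H(T)(w_0)=(I-M)^{-1}$ for all $T\in\prod_i\mathcal{T}_i$.
\item[(ii)] For every $i$ and $\zeta\in\T$, some member of $\mathcal{T}_i$ vanishes at $\zeta$.
\item[(iii)] There is an $r_0<1$ such that $|T_i(w)|\le2L$ for all $i$, all $T_i\in\mathcal{T}_i$, and $r_0\le|w|\le1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Take $E_i=0$, $F=1$, and $v(k)=\lambda^k$. In steady state, $y_i=\lambda^k$ and $e_{\mathrm vi}=0$. Multiply $\xi_i$ by an arbitrary $c_i\in\mathbb{R}$. The result is a trajectory with $v=0$, $e=c\lambda^k$, and noise $\nu=-(I-M)c\lambda^k$. Hence $H(T)(w_0)(I-M)c=c$.

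(ii) Take $b(w)=(1-\zeta w)(1-\bar\zeta w)$ and $\chi(w)=b(rw)$, and let $r\uparrow1$ in \eqref{eq:testindex}. This shows that the index is at most $\lambda$, so the design assigns a controller to this follower. For that controller, $b$ divides the polynomial $\chi_iT_i$. If $\chi_i(\zeta)=0$, then row $i$ of $\diag(\chi_j)-\diag(\chi_jT_j)M$ vanishes at $\zeta$. This contradicts \eqref{eq:char}, since $A_{\mathrm g}$ is Schur. Hence $T_i(\zeta)=0$.

(iii) Given $\zeta$, choose $T_j$ with $T_j(\zeta)=0$ for all $j\ne i$. Then $|h_i(T(w))|\le1/(2L)$ in a neighborhood of $\zeta$. By \eqref{eq:Hii}, every $T_i\in\mathcal{T}_i$ equals $H_{ii}/(1+h_iH_{ii})$, which is bounded by $2L$ on the part of that neighborhood in $\cl\D$. Compactness of $\T$ finishes the proof.
\end{IEEEproof}

We next form limits of local transfer functions. Let $q_i$ be real holomorphic functions on $\D$ with
\begin{equation}\label{eq:q}
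\|q_i\|_\infty<1,\qquad|q_i(w_0)|>\lambda/\gamma_i .
\end{equation}
Schur's algorithm gives real finite Blaschke products $\Theta_{i,n}$ that tend to $q_i$ locally uniformly. Write $\Theta_{i,n}=b/\chi$. By \eqref{eq:testindex}, the follower defined by $b$ has index at most $\gamma_i$ for large $n$. Let $T_{i,n}\in\mathcal{T}_i$ be the local transfer function that the design gives it.

Along a subsequence, $H(T_{1,n},\dots,T_{N,n})$ converges locally uniformly to a holomorphic matrix $H_*$. The function $\det(I+H_*M)$ equals $1$ at $0$. Away from its zeros, \eqref{eq:res} shows that $T_{i,n}\to t_i$, where
\begin{equation}\label{eq:t}
\diag(t_i)=(I+H_*M)^{-1}H_* .
\end{equation}
The functions $t_i$ are real and meromorphic. By Lemma~\ref{lmm:basic}, $t_i(w_0)=1$ and $t_i$ is bounded near $\T$. In particular, $t_i$ has radial limits almost everywhere.

Finally, we discretize the boundary values of the design. By \eqref{eq:res}, for $\zeta\in\T$ and $T\in\prod_i\mathcal{T}_i$, the point $T(\zeta)$ lies in the compact set
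\[
\{\tau:\ \max_i|\tau_i|\le2L,\ |J(\tau)|\ge(1+L\|M\|)^{-N}\}.
\]
Cover $\cl\D_{2L}$ by finitely many open discs whose diameters are less than the distance, in the maximum norm, from this set to the zeros of $J$. A \emph{pattern} is a tuple $Y=(Y_1,\dots,Y_N)$ of unions of closures of these discs such that $0\in Y_i$ and $J$ has no zero in $\prod_iY_i$. There are finitely many patterns, and they depend only on $L$ and $M$.

Let $Y_i(\zeta)$ be the union of the closures of those discs that contain $T_i(\zeta)$ for some $T_i\in\mathcal{T}_i$. By Lemma~\ref{lmm:basic}, $Y(\zeta)$ is a pattern. It depends measurably on $\zeta$, because each disc is selected on an open subset of $\T$.

\begin{lemma}\label{lmm:boundary}
To every pattern $Y$, one can attach smoothly bounded Jordan domains $\Omega_i^Y\ni0$, depending only on $Y$ and $M$, such that $J$ has no zero in $\prod_i\cl\Omega_i^Y$ and the following holds. For all $q_i$ satisfying \eqref{eq:q} and almost every $\zeta\in\T$,
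\[
t_i(\zeta)\in\Omega_i^{Y(\zeta)},\qquad m\big(\Omega_i^{Y(\zeta)},t_i(\zeta)\big)\le|q_i(\zeta)| .
\]
\end{lemma}
\begin{IEEEproof}
We first construct the domains. Since $0\in Y_i$, the polynomial $J_0$ has no zero in $\prod_{j\neq i}Y_j$. Thus $1/h_i$ maps this product continuously into the complement of $Y_i$ in the Riemann sphere. Its image $Z_i$ contains $\infty$. Let $\hat Y_i\subset\mathbb{C}$ be the compact set obtained by adding to $Y_i$ all complementary components that miss $Z_i$. Every component of $\hat Y_i$ meets $Y_i$, so there are finitely many of them.

Replacing $Y_1$ by $\hat Y_1$ keeps $J$ zero-free on the product. It does not change $\hat Y_j$ for $j\neq1$. Indeed, each component of the enlarged domain of $1/h_j$ meets the old domain and is mapped into a single complementary component of $Y_j$. Repeating this step shows that $J$ has no zero in $\prod_i\hat Y_i$.

Let $S_i$ be the component of $\hat Y_i$ that contains $0$. The image of $\prod_{j\ne1}S_j$ under $1/h_1$ is connected, contains $\infty$, and misses $S_1$. Hence the bounded complementary components of $S_1$ can be added to it without creating a zero of $J$. The same can then be done for $S_2,\dots,S_N$ in turn. The filled sets are continua with connected complements. Let $\Omega_i^Y$ be sufficiently small smoothly bounded Jordan neighborhoods of them.

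We now prove the inequality. Choose countable sets $\mathcal{T}_j'\subset\mathcal{T}_j$ that are dense for the supremum norm on $\T$. They define the same patterns $Y(\zeta)$. Fix $i$, and let $h^1,h^2,\dots$ be the rational functions $h_i(T(w))$ with $T_j\in\mathcal{T}_j'$ for $j\ne i$. They have no poles on $\T$. The function
\[
X_{k,n}=T_{i,n}/(1-h^kT_{i,n})
\]
is the entry $H_{ii}$ of a closed loop produced by the design, so it is bounded by $L$. It is divisible by $\Theta_{i,n}$, because $y_i=b(w)u_i$ and the transfer function from $\nu_i$ to $u_i$ is stable. Its limit $X_k=t_i/(1-h^kt_i)$ is also bounded by $L$.

Let $\Psi$ be a polynomial in $l$ variables without constant term. Then $\Psi(X_{1,n},\dots,X_{l,n})/\Theta_{i,n}$ is holomorphic on $\cl\D$. On $\T$, it is bounded by
\[
u(\zeta)=\sup_n|\Psi(X_{1,n}(\zeta),\dots,X_{l,n}(\zeta))|.
\]
Letting $n\to\infty$ gives $|\Psi(X_1,\dots,X_l)|\le|q_i|\,\mathcal{P}[u]$ in $\D$. We take radial limits, simultaneously for a countable dense set of such $\Psi$.

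Put $Z'(\zeta)=\{1/h^k(\zeta):k\ge1\}$. Since the $X_k$ are bounded, $t_i(\zeta)\notin Z'(\zeta)$ almost everywhere. By partial fractions, the polynomials without constant term in the functions $\tau/(1-h^k(\zeta)\tau)$ are the rational functions $\psi(\tau)$ with $\psi(0)=0$ and poles in $Z'(\zeta)$. Hence, for almost every $\zeta$ and all such $\psi$,
\begin{equation}\label{eq:schwarz}
|\psi(t_i(\zeta))|\le|q_i(\zeta)|\max_{Y_i(\zeta)}|\psi| .
\end{equation}

Fix such a $\zeta$ and let $Y=Y(\zeta)$. Every component of $Y_j$ contains a value $T_j(\zeta)$ with $T_j\in\mathcal{T}'_j$. Therefore $Z'(\zeta)$ meets every complementary component of $\hat Y_i$. By Runge's theorem, \eqref{eq:schwarz} extends to every $\psi$ that is holomorphic near $\hat Y_i\cup\{t_i(\zeta)\}$ and vanishes at $0$.

First take $\psi=0$ near $S_i$ and $\psi=1$ near the rest of this compact set. Since $|q_i(\zeta)|<1$, this shows that $t_i(\zeta)\in S_i$. Then take $\psi$ equal to the conformal map $\Omega_i^Y\to\D$ near $S_i$, and equal to $0$ near the rest. This gives the stated inequality.
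\end{IEEEproof}

The domains $\Omega_i^{Y(\zeta)}$ jump with $\zeta$, so Lemma~\ref{lmm:interp} does not yet apply. The next proof chooses $q_i$ so that $t_i$ is nearly zero at the jumps. This costs an arbitrarily small amount of the level.

\begin{lemma}\label{lmm:nec}
There are $R,c>0$, depending only on $L$ and $M$, with the following property. For any $\kappa_i\in(\lambda/\gamma_i,1)$, there are regions $\Omega_i\subset\D_R$ such that $\Gamma(\Omega_i)\ge1/\kappa_i$ and $|J|\ge c$ on $\prod_i\cl\Omega_i$.
\end{lemma}
\begin{IEEEproof}
Choose $R,c,\epsilon>0$ such that $\cl\D_\epsilon\subset\Omega_i^Y\subset\D_R$ and $|J|\ge c$ on $\prod_i\cl\Omega_i^Y$ for all patterns. Fix $\kappa_i'\in(\lambda/\gamma_i,\kappa_i)$ and put $\epsilon'=\epsilon\min_i\kappa_i'$. Choose $\eta\in(0,1)$ such that $m(\Omega_i^Y,\tau)\le\eta$ implies $|\tau|\le\epsilon'$ for all $i$ and $Y$.

By regularity of Lebesgue measure, there are finitely many disjoint closed arcs $\mathcal{I}_k$ in the open upper half circle, and patterns $Y^k$, such that the sets $\{\zeta\in\mathcal{I}_k:Y(\zeta)=Y^k\}$ cover the half circle up to a remainder of arbitrarily small measure. Let $\mathcal{B}$ be the union of the remainder and its mirror image. Let $O$ be the real outer function with $O(0)>0$ whose modulus is $\eta$ on $\mathcal{B}$ and $1$ elsewhere on $\T$. If $\mathcal{B}$ is small enough, then $q_i=\kappa_i'O$ satisfies \eqref{eq:q}. Let $t_i$ be the corresponding limits, and put
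\[
\Sigma_{ik}=\{\tau:m(\Omega_i^{Y^k},\tau)\le\kappa_i'\}\supset\cl\D_{\epsilon'} .
\]

By Lemma~\ref{lmm:boundary}, $t_i\in\cl\D_{\epsilon'}$ almost everywhere on $\mathcal{B}$, and hence $t_i\in\Sigma_{ik}$ almost everywhere near $\mathcal{I}_k$. These compact sets are polynomially convex, and $t_i$ is bounded near $\T$. Apply the local maximum principle to polynomials in $t_i$. It shows that all cluster values of $t_i$ at points of $\mathcal{I}_k$ lie in $\Sigma_{ik}$. At the other points of the closed upper half circle, they lie in $\cl\D_{\epsilon'}$.

Define smooth families as follows. Near $\mathcal{I}_k$, put $\Omega_i(\zeta)=\Omega_i^{Y^k}$. Within slightly larger disjoint arcs, shrink this domain to $\D_\epsilon$ through domains lying between the two. Put $\Omega_i(\zeta)=\D_\epsilon$ on the rest of the upper half circle, and let $\Omega_i(\bar\zeta)$ be the mirror image of $\Omega_i(\zeta)$. Then $|J|\ge c$ on $\prod_i\cl\Omega_i(\zeta)$ for all $\zeta$. By compactness, there is an $r\in(w_0,1)$ such that
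\[
t_i(r\zeta)\in\Omega_i(\zeta),\quad m(\Omega_i(\zeta),t_i(r\zeta))\le\kappa_i\quad\text{on }\T .
\]

The loop $\zeta\mapsto t(r\zeta)$ is homotopic to $0$ within these domains. Therefore $\det(I+H_*M)=1/J(t)$ has winding number zero on $|w|=r$, and it has no zero in $\cl\D_r$. By \eqref{eq:t}, the functions $t_i(rw)$ belong to the disc algebra.

Apply Lemma~\ref{lmm:interp} to them at $w_1=w_0/r$, where they equal $1$. The domains $\Omega_i=\Omega_i(w_1)$ contain $0$ and $1$ and satisfy $m(\Omega_i,1)\le\kappa_i$. Moreover, $|J|\ge c$ on the product of their closures. They lie in $\D_R$ by the maximum principle. Finally, Lemma~\ref{lmm:F} shows that $w\mapsto\overline{\sigma_i(\bar w,s)}$ is again one of the functions $\sigma_i(\cdot,s')$. Since $w_1$ is real, $\Omega_i$ is symmetric.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Consider single-output followers under Conditions~\ref{c:tree} and \ref{c:exo}, and let $\gamma\in(1,\infty)^N$.
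\begin{enumerate}
\item[(i)] An agent-wise local design of level $\gamma$ exists if, and only if, there are admissible regions with $\Gamma(\Omega_i)\ge\gamma_i$ for all $i$.
\item[(ii)] If a design of level $\gamma$ exists for one exosystem $A_0=\lambda\in(1,\min_i\gamma_i)$, then there are admissible regions with $\Gamma(\Omega_i)\ge\gamma_i/\lambda$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For (ii), let $\kappa_i\downarrow\lambda/\gamma_i$ in Lemma~\ref{lmm:nec}. The normalized conformal maps from $\D$ onto the regions are real and bounded by $R$. Along a subsequence, they converge to maps $f_i$ with $f_i(0)=0$ and $f_i(r_i)=1$ for some $r_i\in(0,\lambda/\gamma_i]$. The limits are univalent by Hurwitz's theorem, and $|J|\ge c$ on $\prod_if_i(\D)$. Thus the sets $f_i(\D)$ are the required regions.

The ``only if'' part of (i) follows in the same way by also letting $\lambda\downarrow1$, since $R$ and $c$ do not depend on $\lambda$. The ``if'' part is Lemma~\ref{lmm:suff}.
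\end{IEEEproof}

\begin{remark}
Example~5 of \cite{GS} shows that a particular MAS can be regulated with unstable local dynamics. The controllers of Lemma~\ref{lmm:suff} have stable local dynamics. Hence unstable ones never raise the level of an agent-wise local design.
\end{remark}

\section{Explicit Solvability Conditions}

The first consequence holds on every graph. It places the exact condition within a factor of four of the small-gain condition.

\begin{corollary}\label{crl:koebe}
A design of level $\gamma$ exists if $\rho(\diag(\gamma_i)M)<1$, and only if
\begin{equation}\label{eq:koebe}
\rho\Big(\diag\Big(\frac{(1+\gamma_i)^2}{4\gamma_i}\Big)M\Big)<1 .
\end{equation}
In particular, designs of all levels exist if, and only if, $\mathcal{G}$ is acyclic.
\end{corollary}
\begin{IEEEproof}
For sufficiency, take $\Omega_i=\D_{\gamma_i}$. Conversely, take the regions of Theorem~\ref{thm:main}, and let $c_i$ be the right endpoint of the interval $\Omega_i\cap\mathbb{R}$. Then $J(xc_1,\dots,xc_N)\ne0$ for $x\in[0,1]$. By the Perron--Frobenius theorem,
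\begin{equation}\label{eq:reach}
\rho(\diag(c_i)M)<1 .
\end{equation}
The region $\Omega_i$ lies in $\mathbb{C}\setminus[c_i,\infty)$, which is the image of $\D$ under $s\mapsto4c_is/(1+s)^2$. Hence $\Gamma(\Omega_i)\ge\gamma_i$ gives $c_i\ge(1+\gamma_i)^2/(4\gamma_i)$. The last statement holds because $\rho(M)=0$ exactly when $\mathcal{G}$ is acyclic.
\end{IEEEproof}

A strongly connected graph is \emph{periodic} if its nodes split into $p\ge2$ cyclically ordered classes such that every edge leads from one class to the next. Directed rings and connected undirected bipartite graphs are examples. On these graphs, the gap in Corollary~\ref{crl:koebe} closes for equal levels. The proof uses Lemma~\ref{lmm:interp} once more: any improvement over discs yields an infinitesimal improvement, which can be ruled out.

\begin{theorem}\label{thm:periodic}
Let $\mathcal{G}$ be strongly connected and periodic, and let $\gamma_0>1$. An agent-wise local design of level $(\gamma_0,\dots,\gamma_0)$ exists if, and only if, $\gamma_0\rho(M)<1$.
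\end{theorem}
\begin{IEEEproof}
Write $\rho=\rho(M)$. Sufficiency follows from Corollary~\ref{crl:koebe}. Suppose that a design exists with $\gamma_0\ge1/\rho$. By Theorem~\ref{thm:main} and dilation, there are admissible regions with $\Gamma(\Omega_i)>1/\rho$. After passing to level curves of their conformal maps, we may assume that they are smoothly bounded Jordan domains.

Fix a thin ellipse around $[0,1]$ whose closure lies in $\D_{1/\rho}$ and in every $\Omega_i$. Define smooth families with $\Omega_i(\zeta)=\D_{1/\rho}$ on the right half circle and $\Omega_i(\zeta)=\Omega_i$ on the left half circle, except on two short end arcs of the latter. On these arcs, all $N$ domains first shrink to the ellipse and then expand. For $x<1$ close to $1$, the polynomial $\tau\mapsto J(x\tau)$ has no zero in any product $\prod_i\cl\Omega_i(\zeta)$. By Lemma~\ref{lmm:interp}(ii), the same holds for all $w\in\D$.

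Apply Lemma~\ref{lmm:interp}(iii) with $t_i=1$. The function $\Phi_i+\log(1-\rho^2)$ vanishes on the right half circle. It is a negative constant on the left half circle outside the short arcs. On those arcs, it is bounded independently of their length. On the left half circle, the Poisson kernel at $w=1-\epsilon$ is comparable to $\epsilon$. Thus, if the arcs are short enough, there is a $c>0$ such that
\begin{equation}\label{eq:gain}
\log\big(\rho\,\Gamma(\Omega_i(1-\epsilon))\big)\ge c\epsilon
\end{equation}
for all $i$ and all small $\epsilon>0$.

Since $\sigma_i$ is $C^1$, the domain $\Omega_i(1-\epsilon)$ is star-shaped for small $\epsilon$. Its boundary point of argument $y$ has modulus
\[
\rho^{-1}\exp(\epsilon\,\eta_i(y)+o(\epsilon))
\]
uniformly in $y$, where $\eta_i$ is continuous. The left side of \eqref{eq:gain} is the value at $1$ of the harmonic function on this domain with boundary values $\log|\rho\tau|$. Comparison with harmonic polynomials shows that it equals $\epsilon\int\eta_i\,d\omega+o(\epsilon)$. Here $\omega$ is the harmonic measure of $\D_{1/\rho}$ at $1$, regarded as a probability law for $y\in[-\pi,\pi]$. Therefore
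\begin{equation}\label{eq:positive}
\int\eta_i\,d\omega>0,\qquad i=1,\dots,N.
\end{equation}

Let $\ell(i)$ be the class of node $i$, and let $y_1+\dots+y_p=0$. Let $\tau_i$ be the boundary point of $\Omega_i(1-\epsilon)$ with argument $y_{\ell(i)}$. Each term of $J$ is a product over disjoint cycles, and each cycle visits all classes equally often. Hence $J(x\tau)=J(x|\tau_1|,\dots,x|\tau_N|)$. By star-shapedness, this is nonzero for all $x\in[0,1)$. Thus $\rho(\diag(|\tau_i|)M)\le1$. The first-order expansion of the Perron root gives
\begin{equation}\label{eq:perron}
\sum_i\pi_i\,\eta_i(y_{\ell(i)})\le0
\end{equation}
where $\pi_i>0$ is the product of the $i$th entries of the left and right Perron vectors of $M$.

It remains to find random variables $y_1,\dots,y_p$ with sum zero, each with law $\omega$. We use a construction from \cite{RU}. The density of $\omega$ is even and decreases in $|y|$, so $\omega$ is a mixture of uniform laws on intervals $[-a,a]$. For $y$ uniform on $[-a,a]$, all entries of
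\[
(y,-y)\quad\text{and}\quad(y,\ y-a\,\mathrm{sgn}\,y,\ a\,\mathrm{sgn}\,y-2y)
\]
are uniform, and both tuples have sum zero. Every $p\ge2$ is a sum of twos and threes, so the required variables exist. Taking expectations in \eqref{eq:perron} contradicts \eqref{eq:positive}.
\end{IEEEproof}

\begin{remark}
Among connected undirected graphs, the conclusion of Theorem~\ref{thm:periodic} holds only for the bipartite ones. Let $\mathcal{G}$ be nonbipartite and $\rho=\rho(M)$. Suppose $e=\diag(\tau_i)Me\neq0$ with $|\tau_i|\le1/\rho$. The entrywise inequalities $\rho|e|\le|Me|\le M|e|$ must be equalities, so the neighbors of any node have the same phase. Any two nodes are joined by a walk of even length, so $\tau_i=1/\rho$ for all $i$. We can therefore add to $\D_{1/\rho}$ a small disc about $-1/\rho$ and then contract the union slightly. This gives admissible regions with $\Gamma>1/\rho$.
\end{remark}

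Dividing $A_0$, $\bar A_i$, $\bar B_i$, $E_i$, $G_{1i}$, and $G_{2i}$ by $\theta\in(0,1)$ multiplies trajectories by $\theta^{-k}$. Regulation of constant signals \emph{with decay rate $\theta$} is thus Problem~\ref{prb} for $A_0=1/\theta$, with the index and the noise gain evaluated on $|w|=1/\theta$. For $A_0=\lambda>1$, a $d$-step delay has index $\lambda^{d+1}$, by \eqref{eq:testindex} and the Schwarz lemma.

\begin{corollary}\label{crl:rate}
Let $\mathcal{G}$ be strongly connected and periodic, and let $d\ge1$. Consider constant signals, decay rate $\theta$, and all followers whose index at this rate is at most that of a $d$-step delay. An agent-wise local design exists if $\theta^{d+1}>\rho(M)$, and only if $\theta^{d}>\rho(M)$.
\end{corollary}
\begin{IEEEproof}
Apply Theorems~\ref{thm:main} and \ref{thm:periodic} with $\lambda=1/\theta$ and $\gamma_i=\lambda^{d+1}$.
\end{IEEEproof}

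\begin{remark}
These limits are caused by not knowing the other models. Suppose that $a_{ij}=a_{ji}$ and that the followers are known to be identical. Their common local transfer function then only needs to avoid the rays $\pm[1/\rho,\infty)$, where $\rho=\rho(M)$. This is a gain margin problem as in \cite{KT}. The construction of Lemma~\ref{lmm:suff} solves it for every index below $(1+\sqrt{1-\rho^2})/\rho$. As $\rho\to1$, the index may thus exceed $1$ by about $\sqrt{2(1-\rho)}$. On a connected bipartite graph, an agent-wise local design of common level permits only about $1-\rho$.
\end{remark}

For unequal levels, discs need not be optimal. Let $\Lambda(r)$ be the modulus of the ring $\D\setminus[0,r]$, that is, the logarithm of the ratio of the radii of a conformally equivalent annulus. Then \cite{LeV}
\[
\Lambda(r)=\frac{\pi}{2}\,\frac{\mathcal{K}(\sqrt{1-r^2})}{\mathcal{K}(r)}
\]
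where $\mathcal{K}$ is the complete elliptic integral of the first kind. The function $\Lambda$ decreases from $\infty$ to $0$ on $(0,1)$.

\begin{theorem}\label{thm:two}
Let $N=2$ and $\rho=\rho(M)>0$. An agent-wise local design of level $(\gamma_1,\gamma_2)$ exists if, and only if,
\begin{equation}\label{eq:elliptic}
\Lambda(1/\gamma_1)+\Lambda(1/\gamma_2)<2\Lambda(\rho).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Here $J=1-\rho^2\tau_1\tau_2$. With $\iota(\tau)=1/(\rho^2\tau)$, admissibility means that $\cl\Omega_1$ and $\iota(\cl\Omega_2)$ are disjoint. The ring $\Omega_i\setminus[0,1]$ has modulus $\Lambda(1/\Gamma(\Omega_i))$. By reflection in $|\tau|=1/\rho$, the ring $\mathcal{R}=\mathbb{C}\setminus([0,1]\cup[\rho^{-2},\infty))$ has modulus $2\Lambda(\rho)$.

For admissible regions, $\Omega_1\setminus[0,1]$ and $\iota(\Omega_2\setminus[0,1])$ are disjoint subrings of $\mathcal{R}$ that separate its boundary components. By Gr\"otzsch's inequality \cite{LeV}, their moduli sum to at most $2\Lambda(\rho)$. Theorem~\ref{thm:main} and dilation give \eqref{eq:elliptic}.

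Conversely, let $u$ be harmonic in $\mathcal{R}$, equal to $0$ on $[0,1]$, and equal to $2\Lambda(\rho)$ on the other slit. Then $u\circ\iota=2\Lambda(\rho)-u$. The sets $\Omega_i=\{u<\Lambda(1/\gamma_i)\}$ are regions with $\Gamma(\Omega_i)=\gamma_i$, and \eqref{eq:elliptic} makes them admissible.
\end{IEEEproof}

By Landen's identity $\Lambda(r)=2\Lambda(2\sqrt r/(1+r))$, condition \eqref{eq:elliptic} tends to \eqref{eq:koebe} as $\gamma_2\downarrow1$. The necessary condition of Corollary~\ref{crl:koebe} is therefore sharp in this limit.

\section{Relationship Between Structured Global and Agent-Wise Local Designs}

Order the closed-loop state as $(\xi_1,\dots,\xi_N)$. By Lemma~6 in \cite{GS}, after inversion of the Lyapunov matrix, the global LMI of that article is feasible if, and only if, there are gains for one-copy internal models and matrices $P_i\succ0$ such that
\begin{equation}\label{eq:lyap}
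A_{\mathrm g}^{\mathrm T}\diag(P_i)A_{\mathrm g}-\diag(P_i)\prec0 .
\end{equation}
The next theorem shows that one number per follower, its index, suffices to solve every such instance. Its proof starts with the familiar passage from a structured Lyapunov function to supply rates (cf.\ \cite{JN}).

\begin{theorem}\label{thm:lmi}
Let \eqref{eq:lyap} be feasible for single-output followers with indices $\gamma_i^\circ$. Then there is an agent-wise local design of some level $\gamma$ with $\gamma_i>\gamma_i^\circ$ for all $i$, and it uses only one-copy internal models. Moreover,
\begin{equation}\label{eq:half}
\rho\big(\diag((1+\gamma_i^\circ)/2)M\big)<1 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $V_i(\xi)=\xi^*P_i\xi$ for complex $\xi$. Testing \eqref{eq:lyap} with only $\xi_i\neq0$ gives $V_i(A_{\mathrm fi}\xi_i)<V_i(\xi_i)$. Thus $A_{\mathrm fi}$ is Schur. By \eqref{eq:open}, $T_i$ takes the value $1$ on $\cl\D$, so $C_{\mathrm fi}\ne0$. Therefore
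\[
s_i(\mu,e)=\max\{V_i(A_{\mathrm fi}\xi+B_{\mathrm fi}\mu)-V_i(\xi):C_{\mathrm fi}\xi=e\}
\]
is a Hermitian form with real coefficients, and $s_i(0,1)<0$. By \eqref{eq:lyap},
\begin{equation}\label{eq:supply}
\textstyle\sum_is_i((Me)_i,e_i)<0\quad\text{for all } e\in\mathbb{C}^N\setminus\{0\}.
\end{equation}
The set $\mathcal{D}_i=\{\tau:s_i(1,\tau)\ge0\}$ contains $T_i(\cl\D)$, as one sees by taking $\xi=w(I-wA_{\mathrm fi})^{-1}B_{\mathrm fi}$. It is thus a closed disc with real center that contains $0$ and $1$. If $e=\diag(\tau_i)Me$ with $\tau_i\in\mathcal{D}_i$, then the sum in \eqref{eq:supply} is nonnegative, so $e=0$. Hence slightly larger concentric open discs $\Omega_i$ are admissible.

For some real $k_i\neq0$, the map $\phi_i(\tau)=k_i\tau/(1+(k_i-1)\tau)$, which fixes $0$ and $1$, takes $\Omega_i$ onto $\D_{\Gamma(\Omega_i)}$. Multiplying $K_{2i}$ by $k_i$ leaves \eqref{eq:open} unchanged and multiplies $T_i/(1-T_i)$ by $k_i$. It therefore replaces $T_i$ by $\phi_i(T_i)$, and $\chi_i$ by $\chi_i(1+(k_i-1)T_i)$, which has no zero in $\cl\D$. This proves $\gamma_i^\circ<\Gamma(\Omega_i)$.

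Choose $\gamma_i\in(\gamma_i^\circ,\Gamma(\Omega_i))$. Any follower of index at most $\gamma_i$ can select a stable local loop with gain below $\Gamma(\Omega_i)$ and then divide $K_{2i}$ by $k_i$. By the same computation, the new local loop is stable and maps $\cl\D$ into $\Omega_i$. As in Lemma~\ref{lmm:suff}, this is a design of level $\gamma$.

Finally, $\Omega_i$ lies in the half-plane $\mathrm{Re}\,\tau<c_i$, where $c_i$ is its right endpoint. This half-plane has $\Gamma=2c_i-1$. Thus $c_i>(1+\gamma_i^\circ)/2$, and \eqref{eq:reach} gives \eqref{eq:half}.
\end{IEEEproof}

The following example shows that agent-wise local design covers strictly more.

\begin{example}\label{ex:strict}
Take the graph of Example~1 in \cite{GS}, namely $a_{12}=a_{21}=g_1=1$ and $g_2=0$. Then $\rho(M)^2=1/2$ and $2\Lambda(\rho(M))=\pi$. Let follower $1$ be a $d$-step delay, let follower $2$ be a one-step delay, and let $A_0=\lambda=3^{1/(d+1)}$. The indices are $3$ and $\lambda^2$. Inequality \eqref{eq:half} would require $(1+\lambda^2)/2<1$. Hence the global LMI is infeasible for every $d$.

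On the other hand, the bound $\Lambda(r)<\log(4/r)$ \cite{LeV} gives $\Lambda(1/3)<\log12<\pi$. Also, $\Lambda(\lambda^{-2})\to0$ as $d\to\infty$. For large $d$, Theorem~\ref{thm:two} thus provides an agent-wise local design of level $(3,\lambda^2)$. With the filters of Lemma~\ref{lmm:suff}, it solves Problem~\ref{prb} for this MAS.
\end{example}

\section{Conclusion}

For single-output followers and linear time-invariant controllers with uniformly bounded noise gain, we characterized the levels that agent-wise local design can attain over all exosystems. The small-gain condition is exact for equal levels on strongly connected periodic graphs, and it is within a factor of four on every graph. Suitable local rules solve every instance that the structured global LMI solves, and some that it does not. Closed-form conditions for general aperiodic graphs and the extension to several outputs remain open.

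\end{document}
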